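# Record sampling as the cheapest universal destructive test

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare record sampling with all other ways of testing $N$ items to destruction. The items are independent with a common continuous distribution, and loading does not damage survivors. We prove that the $k$-records, with their times, are at least as informative in Blackwell's sense as every adaptive test that stops by its $k$-th failure. They cost $\sum_{n\le N}\min(1,k/n)$ broken items on average. No test with the same property costs less, provided the model leaves the distribution unrestricted on bounded sets, as the class of Pareto-type laws with a given tail index does. For such models we obtain two further results. If a Le Cam deficiency $\varepsilon$ is tolerated, the least cost is asymptotically $(1-\varepsilon)k\log(N/k)$ as $k,N/k\to\infty$. To estimate the survival function with uniform relative error $\rho$ down to probability $e^{-\ell}$, at a fixed confidence level, the least failure budget is asymptotically $\rho^{-2}\ell\log\ell$ as $\rho\to0$ and $\ell\to\infty$, and $k$-records attain it. The exact results extend to a family of record rules that includes geometric records.

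**Keywords:** Records, $k$-records, Geometric records, Destructive testing, Comparison of experiments, Pareto-type distributions

## 1 Introduction

Inference about a tail rests on few observations, and in strength or life testing an item must be destroyed to be measured. Glick [12] observed that if each item receives only the load that broke the weakest one so far, then about $\log N$ of $N$ items break, namely the records. Parametric and nonparametric inference from such data goes back to Samaniego and Whitaker [18, 19]. Later work enlarges the sample by including near-records; see [13].

Recently, Alcalde, Gouet, Lafuente, López and Sanz [2] estimated the tail index of a Pareto-type law from geometric records [11], the observations above $\delta$ times the current maximum. In their simulations, this matches the accuracy of Hill's estimator [14] with far fewer broken items. They propose choosing $\delta$ adaptively as a problem for future work.

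These papers fix a sampling rule and study estimators. An earlier question is whether records should be sampled at all. The experimenter could load many items together, withdraw some, reload survivors, and adapt each choice to the results, as in the many censoring plans of [5]. The comparisons known to us use Fisher information in parametric families [1, 15], and their verdict can depend on the family.

We answer the question for all decision problems at once. Throughout, the items are i.i.d. with a continuous law and survivors are undamaged. Record data include the record times, which the estimator in [2] does not use. The lower bounds concern *rich* models, which allow the law to be modified on bounded sets (Definition 1.2).

1. **Universality.** The exact law of the data from any adaptive test with at most $k$ failures among $N$ items can be simulated from the $k$-records of $N$ items, without knowing the distribution (Theorem 2.2).
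2. **Exact optimality.** Any test with this property breaks on average at least as many items as $k$-record sampling. This holds for every $N$ and $k$, under every law in a rich model (Theorem 3.1).
3. **Stability.** For large $k$ and $N/k$, allowing a simulation error $\varepsilon$ saves only a fraction $\varepsilon$ of the cost (Theorem 3.4). Geometric records with constant $\delta$ need a factor of order $1/\varepsilon$ more failures under a Pareto law (Proposition 3.5).
4. **Minimax estimation.** For estimating the whole tail in relative error, $k$-records attain the smallest asymptotic failure budget, including its constant (Theorem 4.3).

The closest ideas that we know come from survey sampling and data sketches. Cohen [8] showed that a single coordinated sample, which has the structure of $k$-records and size about $k\log N$, serves all monotone weightings of a fixed data set. She also showed that this order of size is necessary. Her guarantees concern the variance of estimated sums, whereas ours concern the exact simulation of adaptive experiments. The variance $1/(2k)$ behind Section 4 also appears in her inverse probability estimators [7]. Kullback–Leibler bounds on the cost of reproducing an experiment, in the spirit of the proof of Theorem 3.1, are given for repeated sampling by Li and Liu [16].

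The rest of this section sets up the model. Section 2 proves universality and Section 3 determines its cost. Section 4 treats estimation of the tail, and Section 5 concludes.

### 1.1 Notation and preliminaries

Let $X_1,X_2,\ldots$ be i.i.d. with continuous distribution function $F$, where $F(0)=0$. Put $\overline F=1-F$ and $H=-\log F$. As in [2], large values are the extreme ones. One may think of $X_i$ as the reciprocal of a strength or lifetime, so that raising the load means lowering a level. Loading item $i$ down to level $t$ breaks it and reveals $X_i$ if $X_i>t$. Otherwise it reveals only that $X_i\le t$. Ties have probability zero and are ignored.

Every intact item carries a known upper *bound* $u_i$, initially $\infty$. In one *step*, the experimenter chooses a *target* $t_i\in[0,u_i]$ for each intact item. Item $i$ is *loaded* if $t_i<u_i$. The loads rise together, each item is withdrawn on reaching its target, and the step ends at the first failure. The outcome is

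$$Z=\max\{X_i: i\text{ intact},\ X_i>t_i\},\qquad \max\emptyset=0,$$

together with the label of the broken item if $Z>0$. The bounds become

$$u_i(Z)=\min\{u_i,\max(t_i,Z)\}. \tag{1}$$

In particular, a broken item has final bound $X_i$.

**Definition 1.1.** A *plan* $\mathcal S$ performs finitely many steps on a fixed finite number of items. Its targets and its decision to stop depend measurably on past outcomes and on an independent auxiliary variable. Its *transcript* consists of this variable and all outcomes, and has law $P_F^{\mathcal S}$. A *$k$-failure plan* takes no step after its $k$-th failure.

The $k$-failure plans include Type-II censoring, its progressive and adaptive versions, and Type-I censoring curtailed at the $k$-th failure. We write $D_{\mathcal S}(B)$ for the number of failures with value in $B$, and $D_{\mathcal S}$ for their total number.

**Definition 1.2.** A nonempty class $\mathcal F$ of continuous distribution functions on $(0,\infty)$ is *rich* if, with each $F$, it contains every $G\ll F$ that agrees with $F$ on $[b,\infty)$ for some finite $b$.

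The continuous Pareto-type laws with a given index form a rich class. So does any nonempty subclass defined by a condition on $F$ near infinity, such as the second-order condition of [2].

The *deficiency* of $\mathcal S$ with respect to $\mathcal T$ over $\mathcal F$ is

$$d(\mathcal S,\mathcal T)=\inf_Q\sup_{F\in\mathcal F}\|QP_F^{\mathcal S}-P_F^{\mathcal T}\|,$$

where $Q$ ranges over Markov kernels and $\|P-P'\|=\sup_B|P(B)-P'(B)|$. We say that $\mathcal S$ *dominates* $\mathcal T$ over $\mathcal F$ if one kernel satisfies $QP_F^{\mathcal S}=P_F^{\mathcal T}$ for all $F\in\mathcal F$; see [6, 20].

The following facts are standard for censored data [3].

**Lemma 1.3.** *Consider any plan.*

a) *Given the transcript after any step, or at the end, the intact items are independent, and $X_i$ has law $F$ truncated to $(0,u_i]$.*

b) *Let $c_1,\ldots,c_r$ be disjoint bounded intervals in $[0,\infty)$. Let $\lambda(s)=\lambda_j>0$ on $c_j$ and $\lambda(s)=1$ elsewhere, and set*

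$$F_\lambda(x)=\exp\Big(-\int_0^{H(x)}\lambda(s)\,ds\Big).$$

*Then*

$$\frac{dP^{\mathcal S}_{F_\lambda}}{dP^{\mathcal S}_F}=\prod_{j=1}^r\lambda_j^{D_j}e^{-(\lambda_j-1)W_j}. \tag{2}$$

*Here $D_j$ counts the failures with $H(X_i)\in c_j$, and $W_j=\sum_i|c_j\cap(0,H(u_i))|$, with $u_i$ the final bounds of all items.*

*Proof.* Fix the auxiliary variable and the values of the broken items. Each outcome imposes on a surviving item only the constraint $X_i\le\max(t_i,Z)$. The intact values compatible with the transcript therefore form the product set $\prod_i(0,u_i]$, which gives a).

For b), put $g=dF_\lambda/dF$. The likelihood ratio is the conditional expectation of $\prod_i g(X_i)$ given the transcript. By a), a broken item contributes $g(X_i)$ and an intact one contributes $F_\lambda(u_i)/F(u_i)$. Since $F_\lambda(x)/F(x)=\exp(-\int_0^{H(x)}(\lambda-1))$ and $g=\lambda(H)F_\lambda/F$, formula (2) follows. ∎

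## 2 Universality of record plans

We treat several notions of record together.

**Definition 2.1.** A *record rule* is a measurable map $\theta$ from finite subsets of $(0,\infty)$ to $[0,\infty)$ with the following properties.

- (R1) If $A\subset A'$, then $\theta(A)\le\theta(A')$.
- (R2) If $\theta(A\cap(x,\infty))\le x$, then $\theta(A)\le x$.

The *record plan* $\mathcal R_\theta$ loads items $1,\ldots,N$ one at a time, item $n$ with target $\tau_n=\theta(\{X_1,\ldots,X_{n-1}\})$. A plan *obeys* $\theta$ if every loaded item has target at least $\theta(A)$, where $A$ is the set of failure values that the plan has observed before that step.

There are three main examples.

- Let $\theta_k(A)$ be the $k$-th largest element of $A$, or $0$ if $|A|<k$. The record plan, denoted by $\mathcal R_k$, breaks the $k$-records: the items that rank among the $k$ largest on arrival (compare [9]). Every $k$-failure plan obeys $\theta_k$.
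- The rule $\theta(A)=\delta\max A$, with $0<\delta<1$, gives the geometric records of [2].
- The rule $\theta(A)=(\max A-a)_+$, with $a>0$, gives records together with additive near-records.

The targets of $\mathcal R_\theta$ can be computed from its own data. Indeed, let $A_n$ be its failure values among the first $n$ items, and suppose that $\tau_n=\theta(A_{n-1})$. Put $x=\theta(A_n)$. Every unbroken value so far is at most $\tau_n\le x$, so $\{X_1,\ldots,X_n\}\cap(x,\infty)\subset A_n$. Properties (R1) and (R2) give $\tau_{n+1}=x$.

A plan that obeys $\theta$ may break items that are not records, so its transcript is generally not a function of the record data from the same sample. Nevertheless, its law can be reproduced from those data.

**Theorem 2.2.** *Let $\theta$ be a record rule, and let $\mathcal S$ be a plan on $N$ items that obeys $\theta$. Then $\mathcal R_\theta$ on $N$ items dominates $\mathcal S$ over the class of all continuous distributions. In particular, $\mathcal R_k$ dominates every $k$-failure plan on $N$ items.*

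*Proof.* We run $\mathcal S$ on $N$ *virtual* items and answer its steps by testing the *real* items $X_1,\ldots,X_N$. The heaviest loads always go to the real items with the smallest indices. We show that the answers have the correct law and that only records are ever broken.

*Step 1: the simulation.* We maintain three properties:

(i) the virtual and real sets of failure values coincide;

(ii) the bounds $(u_i)$ of the intact virtual items and the bounds $(v_j)$ of the intact real items form the same multiset;

(iii) $v_j$ is nondecreasing in $j$.

They hold initially. Suppose that $\mathcal S$ asks for targets $(t_i)$. Give the intact real items, in order of index, the nondecreasing rearrangement $(w_j)$ of $(t_i)$. Sorting preserves coordinatewise inequalities, so $w_j\le v_j$. Perform this real step and let $Z$ be its outcome.

If $Z=0$, report no failure. Otherwise, report a failure of value $Z$ at a virtual item chosen uniformly from $\{i:t_i<Z\le u_i\}$. This set has

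$$\#\{i:t_i<Z\}-\#\{i:u_i<Z\}=\#\{j:w_j<Z\le v_j\}$$

elements, so it is nonempty.

For any $z\ge0$, formula (1) gives

$$\#\{i:u_i(z)\le y\}=\begin{cases}\#\{i:u_i\le y\},&y<z,\\ \#\{i:t_i\le y\},&y\ge z.\end{cases}$$

Hence $(u_i(z))$ and the corresponding real bounds $(v_j(z))$ form the same multiset. If there is a failure, one copy of $Z$ is removed on each side. Thus (i) and (ii) persist. Property (iii) persists because (1) is monotone in both the bound and the target.

*Step 2: the law of the answers.* The simulation is itself a plan on the real items. By Lemma 1.3 a), conditionally on its past,

$$\mathbb P(Z\le z)=\prod_j\frac{F(v_j(z))}{F(v_j)}=\prod_i\frac{F(u_i(z))}{F(u_i)},\qquad z\ge0.$$

The last expression is the conditional distribution function of the outcome in a true run of $\mathcal S$. In a true run, the conditional probability that item $i$ breaks with value in $dz$ is

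$$\mathbf 1(t_i<z\le u_i)\,\frac{dF(z)}{F(z)}\prod_l\frac{F(u_l(z))}{F(u_l)}.$$

Given $Z=z$, the label is therefore uniform on $\{i:t_i<z\le u_i\}$, as in the simulation. By induction on the steps, the virtual transcript has law $P_F^{\mathcal S}$.

*Step 3: only records break.* Suppose that real item $j$ breaks, so that $Z=X_j>w_j$. Let $A$ be the set of earlier failure values. Every intact real item $l<j$ has $w_l\le w_j<Z$, and hence $X_l\le Z$. Therefore

$$\{X_1,\ldots,X_{j-1}\}\cap(Z,\infty)\subset A.$$

The virtual item reported as broken was loaded with a target below $Z$. Since $\mathcal S$ obeys $\theta$, we have $\theta(A)<Z$. Now (R1) and (R2) yield $\tau_j\le Z=X_j$. Equality has probability zero, so $X_j>\tau_j$ almost surely.

Replace each $X_j$ by $X_j\mathbf 1(X_j>\tau_j)$. This only lowers values, and it leaves unchanged every item that the simulation breaks. By induction, it changes no outcome. The modified values are a function of the transcript of $\mathcal R_\theta$, and the simulation makes no use of $F$. It therefore defines the required kernel. ∎

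**Remark 2.3.** Take any model of continuous laws, any loss, and any procedure based on a $k$-failure plan on $N$ items. By Theorem 2.2, some randomized procedure based on $\mathcal R_k$ has exactly the same risk function. This applies to tail indices, extreme quantiles, tests and confidence sets. It includes plans whose thresholds were tuned with knowledge of the tail, although $\mathcal R_k$ requires no such knowledge and its targets do not depend on $N$.

## 3 The cost of universality

Sequential ranks are independent and uniform [4]. Hence, under every continuous $F$, the plan $\mathcal R_k$ breaks item $n$ with probability $\min(1,k/n)$, independently over $n$. For $N\ge k$, its expected cost is

$$c_{N,k}=\sum_{n=1}^N\min(1,k/n)\le k\{1+\log(N/k)\}. \tag{3}$$

For example, $c_{10000,10}\approx78.6$. We now show that this cost cannot be lowered.

Only very simple competitors are needed. For $x>0$, let $\mathcal T_x$ load items $1,\ldots,N$ one at a time with target $x$, for as long as its failure set satisfies $\theta(A)\le x$. This plan obeys $\theta$. For $\theta=\theta_k$, it is the $k$-failure plan with fixed target $x$. By (R1) and (R2),

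$$\mathcal T_x\text{ loads item }n\quad\Longleftrightarrow\quad\tau_n\le x. \tag{4}$$

**Theorem 3.1.** *Let $\mathcal F$ be rich and let $\theta$ be a record rule. Suppose that a plan $\mathcal S$, on any finite number of items, dominates $\mathcal T_x$ over $\mathcal F$ for every $x>0$. Then*

$$\mathbb E_FD_{\mathcal S}(B)\ge\mathbb E_FD_{\mathcal R_\theta}(B)$$

*for every $F\in\mathcal F$ and every Borel set $B$. In particular, among the plans that dominate all $k$-failure plans on $N$ items, the least expected number of failures under each $F\in\mathcal F$ is exactly $c_{N,k}$.*

*Proof.* The expected number of failures in an interval is a multiple of an information number, as the hazard form of Fisher information [10] suggests. To see this, let $I=(a,b]$ with $F(a)>0$ and $b<\infty$. Apply Lemma 1.3 b) with the single interval $[H(b),H(a))$. The resulting laws $F_\lambda$ agree with $F$ on $[b,\infty)$, so they belong to $\mathcal F$.

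For any plan $\mathcal P$, the likelihood ratio is $\lambda^De^{-(\lambda-1)W}$, where $D=D_{\mathcal P}(I)$ almost surely, and both $D$ and $W$ are bounded. Its expectation is $1$. Differentiating at $\lambda=1$ gives $\mathbb E_FW=\mathbb E_FD$. The Kullback–Leibler divergence is therefore

$$\operatorname{KL}(P_F^{\mathcal P},P_{F_\lambda}^{\mathcal P})=(\lambda-1-\log\lambda)\,\mathbb E_FD_{\mathcal P}(I).$$

A Markov kernel cannot increase this divergence. Taking $\lambda=2$, we obtain

$$\mathbb E_FD_{\mathcal S}((a,b])\ge\mathbb E_FD_{\mathcal T_a}((a,b]). \tag{5}$$

Divide $(a,b]$ into $2^r$ equal half-open intervals, and let $a_r(y)$ be the left endpoint of the one containing $y$. Summing (5) over these intervals and using (4) gives

$$\mathbb E_FD_{\mathcal S}((a,b])\ge\sum_{n=1}^N\mathbb P_F\{X_n\in(a,b],\ \tau_n\le a_r(X_n)\}.$$

As $r\to\infty$, the right side increases to $\mathbb E_FD_{\mathcal R_\theta}((a,b])$. Both expected counts are finite measures that vanish on $\{F=0\}$, so the inequality extends to all Borel sets. The last assertion follows from Theorem 2.2 and (3). ∎

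Thus $\mathcal R_k$ is also cheapest when the price of a broken item is any nonnegative function of its value. For geometric records, Theorems 2.2 and 3.1 say two things. They are the most informative plan that never uses a target below $\delta$ times the largest failure seen. Moreover, no plan that is as informative over a rich class breaks fewer items on average.

To study approximate simulation, we use the fact that a kernel cannot invent failure values. The proof is deferred to Section 3.1.

**Lemma 3.2.** *Let $\mathcal F$ be rich. For all plans $\mathcal S,\mathcal T$, all $F\in\mathcal F$, all bounded intervals $I=(a,b]$ and all integers $m\ge1$,*

$$\mathbb P_F\{D_{\mathcal S}(I)\ge m\}\ge\mathbb P_F\{D_{\mathcal T}(I)\ge m\}-d(\mathcal S,\mathcal T).$$

From now on, $\mathcal T_x$ refers to $\theta_k$. Write $d_k(\mathcal S)$ for the supremum of $d(\mathcal S,\mathcal T)$ over all $k$-failure plans $\mathcal T$ on $N$ items. Call a plan *one-pass* if it treats items $1,\ldots,N$ singly and in order, loading each at most once.

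**Proposition 3.3.** *Let $\mathcal F$ be rich. A one-pass plan with $d_k(\mathcal S)=0$ breaks every $k$-record, almost surely under each $F\in\mathcal F$.*

*Proof.* Let $C_x$ be the number of values above $x$ among the $N$ items. Then

$$\min\{k,D_{\mathcal S}((x,\infty))\}\le\min(k,C_x)=D_{\mathcal T_x}((x,\infty)).$$

Lemma 3.2, with $b\to\infty$, gives the reverse stochastic ordering. The two sides are therefore equal almost surely.

Suppose that, with positive probability, item $n$ is a $k$-record and is left intact. Then, for some rational $x$ with $F(x)>0$, there is positive probability that it is left intact and $\tau_n<x<X_n$. This event is independent of the later items, which are all at most $x$ with positive probability. On the intersection, $D_{\mathcal S}((x,\infty))<C_x\le k$, a contradiction. ∎

This identifies an optimal adaptive choice of $\delta$, with universality as the criterion. Break the first $k$ items, and afterwards take $\delta$ to be the ratio of the $k$-th largest value to the largest. Every other one-pass rule with $d_k=0$ breaks all the items that this one breaks.

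**Theorem 3.4.** *Let $\mathcal F$ be rich and $0\le\varepsilon<1$. If $d_k(\mathcal S)\le\varepsilon$, then for every $F\in\mathcal F$,*

$$\mathbb E_FD_{\mathcal S}\ge(1-\varepsilon-5k^{-1/4})_+\;k\,\Big(\log\frac N{2k}-1\Big)_+. \tag{6}$$

*Some plan with $d_k\le\varepsilon$ has expected cost $(1-\varepsilon)c_{N,k}$. Hence, for fixed $\varepsilon$, the least expected cost is asymptotically $(1-\varepsilon)k\log(N/k)$ as $k\to\infty$ and $N/k\to\infty$.*

*Proof.* For the upper bound, run $\mathcal R_k$ with probability $1-\varepsilon$, and otherwise do nothing.

For (6), put $h=k^{-1/4}$. We may assume that the right side is positive, so that $h<1/5$. Choose $x_j$ with $\overline F(x_j)=(1-h)^j$ and put $I_j=(x_j,x_{j+1}]$. Let $J$ be the largest integer with $N(1-h)^J\ge2k$, and fix $1\le j\le J$.

By Chebyshev's inequality, fewer than $k$ of the $N$ items exceed $x_j$ with probability at most $2/k\le2h$. Among the first $k$ exceedances of $x_j$ in the infinite sequence, the number in $I_j$ is binomial with parameters $k$ and $h$. It is below $(1-h)kh$ with probability at most $1/(kh^3)=h$. Consequently,

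$$\mathbb P_F\{D_{\mathcal T_{x_j}}(I_j)\ge(1-h)kh\}\ge1-3h.$$

Lemma 3.2 gives $\mathbb E_FD_{\mathcal S}(I_j)\ge(1-\varepsilon-3h)(1-h)kh$. Since $-\log(1-h)\le h/(1-h)$, we have $hJ\ge(1-h)\{\log(N/2k)-1\}$. Summing over $j$ proves (6). ∎

We next compare a constant $\delta$ with this optimum.

**Proposition 3.5.** *Let $\mathcal F$ be rich and contain the Pareto law $\overline F(x)=x^{-\gamma}$, $x\ge1$. Let $\mathcal G_\delta$ be the geometric record plan on $N$ items. If $k\to\infty$, $N/k\to\infty$ and $k\delta^\gamma\to c\in(0,\infty)$, then, with $F$ this Pareto law,*

$$\mathbb E_FD_{\mathcal G_\delta}\sim\frac kc\log\frac Nk,\qquad\liminf d_k(\mathcal G_\delta)\ge1-e^{-c}.$$

*Proof.* For $n\ge2$, item $n$ breaks with probability $\mathbb E\min(1,\delta^{-\gamma}V)$, where $V$ is the minimum of $n-1$ independent uniform variables. Thus

$$\mathbb E_FD_{\mathcal G_\delta}=\delta^{-\gamma}\sum_{n=1}^N\frac{1-(1-\delta^\gamma)^n}{n}=\delta^{-\gamma}\{\log(N\delta^\gamma)+O(1)\}.$$

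Take any $x\ge1$ with $Nx^{-\gamma}\ge2k$. Fix $b>1$, and put $I=(x,bx]$, $q=1-b^{-\gamma}$ and $m=\lceil(1-q)qk\rceil$. As in the preceding proof, $\mathbb P_F\{D_{\mathcal T_x}(I)\ge m\}\to1$.

The plan $\mathcal G_\delta$ breaks nothing in $I$ after the first value above $bx/\delta$. The number of values in $I$ before that time is geometric, so

$$\mathbb P_F\{D_{\mathcal G_\delta}(I)\ge m\}\le\Big(1+\frac{(1-q)\delta^\gamma}{q}\Big)^{-m}\longrightarrow e^{-(1-q)^2c}.$$

Apply Lemma 3.2 and let $q\downarrow0$. ∎

In this regime, deficiency at most $\varepsilon$ requires $c\le-\log(1-\varepsilon)$. For $\varepsilon=0.05$, geometric records then break more than twenty times the optimal number of items. The proof applies at every threshold $x$ with $Nx^{-\gamma}\ge2k$, so the loss is not confined to the first few records.

### 3.1 Proof of Lemma 3.2

Let $n$ be the larger of the numbers of items used by the two plans. Assume that $p=F(b)-F(a)>0$, since otherwise there is nothing to prove. Fix $\varepsilon>d(\mathcal S,\mathcal T)$ and a kernel $Q$ whose error over $\mathcal F$ is at most $\varepsilon$.

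For $r\ge n$, divide $I$ into $r^2$ cells of $F$-probability $p/r^2$. Let $\xi$ be a uniformly chosen set of $r$ cells. Define $F_\xi$ by its density with respect to $F$: it is $r$ on the chosen cells, $0$ on the other cells, and $1$ outside $I$. Then $F_\xi\in\mathcal F$.

Draw $X=(X_1,\ldots,X_n)$ i.i.d. from $F_\xi$. Given $X$, the set $\xi$ is uniform among the $r$-sets that contain all occupied cells. If $j$ coordinates lie in $I$, in distinct cells, the marginal density of $X$ with respect to $F^{\otimes n}$ is

$$r^j\prod_{i=0}^{j-1}\frac{r-i}{r^2-i}\longrightarrow1\qquad(r\to\infty).$$

Under $F^{\otimes n}$, the probability that two coordinates share a cell tends to zero. Up to an error $o(1)$ in total variation, we may therefore draw $X$ from $F^{\otimes n}$ and then draw $\xi$ from the conditional law just described. We use this second construction below.

Consider the event that a transcript of $\mathcal T$ lists at least $m$ failures in distinct cells of $\xi$. Its probabilities for a true run of $\mathcal T$, and for the output of $Q$ applied to a run of $\mathcal S$, differ by at most $\varepsilon+o(1)$. For the true run, the probability tends to $\mathbb P_F\{D_{\mathcal T}(I)\ge m\}$.

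For the output of $Q$, the event implies either $D_{\mathcal S}(I)\ge m$, or that a listed value lies in a cell of $\xi$ containing no failure of $\mathcal S$. At most $n$ cells are listed, and the second alternative can occur in two ways.

First, a listed cell may contain the value of an item left intact by $\mathcal S$. Given the transcript of $\mathcal S$, the output of $Q$ is independent of these values. By Lemma 1.3 a), the probability is at most

$$\mathbb E_F\min\Big\{1,\frac{n^2p}{r^2\min_iF(u_i)}\Big\}.$$

This tends to zero by dominated convergence, because $F(u_i)\ge F(X_i)>0$ almost surely.

Second, a listed cell may contain no coordinate of $X$ and still belong to $\xi$. Given $X$, the output of $Q$ is independent of $\xi$, and each unoccupied cell belongs to $\xi$ with probability at most $1/r$. This case has probability at most $n/r$.

Letting $r\to\infty$ and then $\varepsilon\downarrow d(\mathcal S,\mathcal T)$ completes the proof. ∎

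## 4 Estimation of the whole tail

A tail analysis often begins with a log–log plot of the survival function, as in the application in [2]. We now determine how many items must be broken to draw that plot accurately. For an estimator $\hat p$ of $\overline F$, define

$$\Delta_\ell=\sup\big\{|\log\hat p(x)-\log\overline F(x)|:\ \overline F(x)\ge e^{-\ell}\big\}.$$

Let $K^*(\rho,\ell,\alpha)$ be the least $K$ for which some $K$-failure plan, on any finite number of items, and some estimator satisfy

$$\sup_{F\in\mathcal F}\mathbb P_F(\Delta_\ell>\rho)\le\alpha.$$

Limits in this section are taken as $\rho\to0$ and $\ell\to\infty$, with no restriction on their relative speed.

For the plan $\mathcal R_k$, the number at risk and the Nelson–Aalen estimator of $H$ are

$$Y(y)=\#\{n\le N:\max(X_n,\tau_n)\le y\},\qquad\hat H(x)=\sum_{n:\,X_n>\max(\tau_n,x)}\frac1{Y(X_n)}.$$

The first $k$ items are all broken. Let $p_k$ be their empirical survival function. For a small constant $\eta>0$, set

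$$\hat p(x)=\begin{cases}p_k(x),&p_k(x)\ge\eta,\\ 1-e^{-\hat H(x)},&p_k(x)<\eta.\end{cases} \tag{7}$$

The next two lemmas are proved in Section 4.1.

**Lemma 4.1.** *Fix $\zeta\in(0,1)$ and a sufficiently small $\eta>0$. Take $k=\lceil(1+\zeta)\rho^{-2}\log\ell\rceil$ and $N=\lceil ke^\ell/\eta\rceil$. With probability tending to one, uniformly over continuous $F$, the plan $\mathcal R_k$ breaks fewer than $(1+\zeta)k\ell$ items and the estimator (7) satisfies $\Delta_\ell\le\rho$.*

**Lemma 4.2.** *Let $\mathcal F$ be rich and fix $\zeta\in(0,1)$. Uniformly over all estimators and all $K$-failure plans with $K\le(1-\zeta)\rho^{-2}\ell\log\ell$,*

$$\inf_{F\in\mathcal F}\mathbb P_F(\Delta_\ell\le\rho)\longrightarrow0.$$

**Theorem 4.3.** *For every rich class $\mathcal F$ and every fixed $\alpha\in(0,1)$,*

$$K^*(\rho,\ell,\alpha)\sim\frac{\ell\log\ell}{\rho^2}\qquad\text{as }\rho\to0,\ \ell\to\infty.$$

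*Curtailed $k$-record plans with the estimator (7) attain this budget to within any factor greater than one.*

*Proof.* Stop the plan of Lemma 4.1 at failure number $\lceil(1+\zeta)k\ell\rceil$. With probability tending to one, this changes nothing. Lemma 4.2 gives the lower bound, and $\zeta$ is arbitrary. ∎

**Remark 4.4.** The empirical survival function of a complete sample needs at least order $e^\ell\rho^{-2}$ broken items for the same accuracy. On the event $\Delta_\ell\le\rho$, every chord of the log–log plot between levels $x<y$ in the stated range has slope error at most $2\rho/\log(y/x)$. The guarantee is simultaneous, so the range over which a tail index is fitted may be chosen after seeing the plot.

### 4.1 Proofs of Lemmas 4.1 and 4.2

In both proofs, $\eta$ is chosen small in terms of $\zeta$ and then held fixed. The constants implicit in $O(\eta)$ are absolute.

*Proof of Lemma 4.1.* Call $H(X_n)$ the *age* of item $n$. The ages are independent standard exponential variables. Item $n$ is at risk at age $s$ if its own age is at least $s$ and fewer than $k$ earlier items have age below $s$. Let $Y^*(s)$ count the items at risk, so that $Y(y)=Y^*(H(y))$.

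The process $Y^*$ is nonincreasing. It is predictable in the filtration that reveals all $N$ ages in increasing order. The counting process $C(s)$ of the ages of broken items therefore has intensity $Y^*(s)$; see [3].

Put $s_0=\eta e^{-\ell}$ and $s_j=s_0(1+\eta)^j$. Let $s_J$ be the first grid point at or above $2\eta$. Then $s_J\le3\eta$ and $J=O(\ell)$.

For $j\le J$, consider the first $n=\lfloor(1-\eta)k/s_j\rfloor\le N$ items. The number with age below $s_j$ is binomial with mean at most $(1-\eta)k$. It reaches $k$ with probability at most $e^{-\eta^2k/2}$. If it does not, then

$$Y^*(s_j)\ge n-k+1\ge(1-4\eta)k/s_j.$$

Since $k/\log\ell\to\infty$, a union bound and monotonicity show that, with probability tending to one,

$$\frac1{Y^*(s)}\le b(s):=\frac{\max(s,s_0)}{(1-5\eta)k}\qquad\text{for all }s\le s_J. \tag{8}$$

Consider the martingale

$$M(s)=\int_0^s\mathbf 1\{Y^*(v)\ge1/b(v)\}\Big(\frac{dC(v)}{Y^*(v)}-dv\Big).$$

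On the event (8), $\hat H(x)-H(x)=M(H(x)-)$ whenever $H(x)\le s_J$. Up to an age $s\ge e^{-\ell}$, the jumps of $M$ are at most $b(s)$, and its predictable variation is at most

$$\int_0^sb(v)\,dv=\frac{s^2+s_0^2}{2(1-5\eta)k}\le(1+O(\eta))\frac{s^2}{2k}.$$

We use Bernstein's inequality for martingales [21]: if a martingale starts at zero, has jumps bounded by $b$ and has predictable variation at most $V$, then

$$\mathbb P(\sup|M|\ge r)\le2\exp\{-r^2/(2V+2rb)\}.$$

At each grid point $s_j\ge e^{-\ell}$, it gives, eventually,

$$\mathbb P\Big\{\sup_{s\le s_j}|M(s)|\ge(1-2\eta)\rho s_j\Big\}\le2e^{-(1-O(\eta)-O(\rho))k\rho^2}\le2\ell^{-1-\zeta/2}.$$

After a union bound, with probability tending to one,

$$|\hat H(x)/H(x)-1|\le(1-\eta)\rho\qquad\text{whenever }e^{-\ell}\le H(x)\le2\eta.$$

The function $\log(1-e^{-s})$ is 1-Lipschitz in $\log s$. For small $\rho$, the estimator $1-e^{-\hat H}$ thus has logarithmic error at most $\rho$ throughout this range.

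The Dvoretzky–Kiefer–Wolfowitz inequality [17] gives $\sup|p_k-\overline F|\le\eta\rho/4$, except with probability at most $2e^{-k\eta^2\rho^2/8}\to0$. Where $p_k(x)\ge\eta$, the logarithmic error of $p_k$ is then at most $\rho$. Where $p_k(x)<\eta$ and $\overline F(x)\ge e^{-\ell}$, we have $e^{-\ell}\le H(x)\le2\eta$. Hence $\Delta_\ell\le\rho$.

Finally, by (3), the number of failures is a sum of independent indicators with mean at most $k(\ell+O(1))$. Chebyshev's inequality gives the asserted bound. None of these probability bounds depends on $F$. ∎

*Proof of Lemma 4.2.* Put $\kappa=(1-\zeta)\rho^{-2}\log\ell$, so that there are at most $\kappa\ell$ failures. We use a conjugate prior, which makes the posterior explicit for every adaptive plan.

*Step 1: the prior.* Fix $F\in\mathcal F$ and put $m=\lceil\eta^{-3}\rceil$. Define

$$s_i=e^{1-\ell+\eta i},\qquad c_i=(s_{i-1},s_i],\qquad1\le i\le mJ,$$

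where $J$ is the largest integer with $s_{mJ}\le\eta$. Then $J\sim\ell/(\eta m)$. Group the cells into $J$ consecutive blocks of $m$ cells.

Let the $\lambda_i$ be independent gamma variables whose shape and rate both equal $\beta=\eta^2\kappa$. The law $F_\lambda$ of Lemma 1.3 b) belongs to $\mathcal F$. The event $\Lambda=\{\max_i|\lambda_i-1|\le\eta\}$ satisfies

$$\mathbb P(\Lambda^c)\le2mJe^{-\beta\eta^2/4}\longrightarrow0.$$

By (2), the $\lambda_i$ are independent under the posterior, with gamma laws of shape $\alpha_i=\beta+D_i$ and rate $\beta+W_i$. Denote their posterior means by $\mu_i$.

With probability tending to one, the posterior probability of $\Lambda$ is at least $1/2$. Fix a transcript with this property. Chebyshev's inequality gives $|\lambda_i/\mu_i-1|\le\eta/2$ with posterior probability at least $1-4/(\eta^2\beta)$, which eventually exceeds $1/2$. The two events intersect, so

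$$|\mu_i-1|\le2\eta\qquad\text{for every }i.$$

All probabilities in Steps 2 and 3 are conditional on this transcript.

*Step 2: many levels have large posterior variance.* Call a block *light* if it contains at most $(1+2\eta)\kappa\eta m$ failures. At most $\ell/\{(1+2\eta)\eta m\}$ blocks are not light. Eventually, therefore, at least $\eta J$ blocks are light.

Fix a light block and number its cells, and their right endpoints, by $1,\ldots,m$. Then $\sum_i\alpha_i\le(1+3\eta)\kappa\eta m$. The variable $U_l=\sum_{i\le l}|c_i|\lambda_i$ has variance

$$\sigma_l^2=\sum_{i\le l}\frac{|c_i|^2\mu_i^2}{\alpha_i}.$$

Since $|c_i|=(1-e^{-\eta})e^{-\eta(l-i)}s_l$, we have

$$\begin{aligned}\sum_{l=1}^m\frac{\sigma_l^2}{s_l^2}&\ge(1-2\eta)^2(1-e^{-\eta})^2\sum_{i=1}^m\frac1{\alpha_i}\sum_{r=0}^{m-i}e^{-2\eta r}\\&\ge(1-O(\eta))\frac\eta2\sum_{i\le(1-\eta)m}\frac1{\alpha_i}\ \ge\ (1-O(\eta))\frac m{2\kappa}.\end{aligned}$$

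The second inequality uses $m-i\ge\eta^{-2}$ for the retained indices, and the third is the Cauchy–Schwarz inequality. We may thus select an index $l$ in each light block such that

$$\sigma_l^2\ge(1-O(\eta))\frac{s_l^2}{2\kappa}. \tag{9}$$

*Step 3: one of these levels is estimated badly.* For a selected index, take $x$ with $H(x)=s_l$, and put $h=-\log F_\lambda(x)$. On $\Lambda$, we have $|h-s_l|\le\eta s_l$ and $\overline F_\lambda(x)\ge e^{-\ell}$. On this range of $h$, the derivative of $\log(1-e^{-h})$ is at least $(1-O(\eta))/s_l$.

The event $\Lambda\cap\{\Delta_\ell\le\rho\}$ therefore forces $h$ into an interval determined by the transcript, of half-length $t=(1+O(\eta))\rho s_l$. Moreover, $h$ is the sum of $U_l$ and a function of the $\lambda_i$ in earlier blocks. Given those blocks, the probability that $h$ misses the interval is at least

$$\min_\pm\mathbb P\{\pm(U_l-\mathbb EU_l)>t\}. \tag{10}$$

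For $i\le l$, put $z_i=t|c_i|\mu_i/(\alpha_i\sigma_l^2)$. Then

$$\sum_{i\le l}|c_i|\mu_iz_i=t,\qquad\sum_{i\le l}\alpha_iz_i^2=\frac{t^2}{\sigma_l^2}.$$

By (9) and $\alpha_i\ge\eta^2\kappa$, we also have $z_i=O(\rho/\eta)\to0$. Either event in (10) occurs if $\pm(\lambda_i/\mu_i-1)>z_i$ for all $i\le l$, with the corresponding sign. By independence, Lemma A.1 and (9), the quantity (10) is at least

$$a_\eta^m\exp\Big\{-(1+\eta)\frac{t^2}{2\sigma_l^2}\Big\}\ge a_\eta^me^{-(1+O(\eta))\rho^2\kappa}\ge a_\eta^m\ell^{-1+\zeta/2}.$$

Conditioning successively on the blocks gives

$$\mathbb P(\Lambda\cap\{\Delta_\ell\le\rho\})\le\exp\big(-\eta Ja_\eta^m\ell^{-1+\zeta/2}\big)\longrightarrow0.$$

Together with Step 1, this shows that the prior average of $\mathbb P_{F_\lambda}(\Delta_\ell\le\rho)$ tends to zero. The bounds do not depend on the plan or the estimator. ∎

## 5 Conclusions and future work

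For i.i.d. continuous observations, one $k$-record experiment can replace every destructive test with at most $k$ failures on the same number of items. Over a rich model, no replacement is cheaper in expectation. The factor $\log(N/k)$ in its cost is therefore the price of serving all such tests at once, and it persists under approximate simulation. The same sampling rule is asymptotically minimax for estimating the whole tail in relative error.

The lower bounds use the freedom of a rich model. They do not assert that the same cost is needed in a parametric family, or for estimating the tail index alone. Two questions remain open.

- How much does the cost of approximate universality fall when a second-order bound with known constants is imposed on the tail?
- Is there a cheapest universal plan when a load can damage the items that survive it?

## Appendix

**Lemma A.1.** *For each $\eta\in(0,1)$ there are $a_\eta,z_\eta\in(0,1)$ and $\alpha_\eta<\infty$ with the following property. If $G$ is a gamma variable with mean one and shape $\alpha\ge\alpha_\eta$, then*

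$$\mathbb P\{\pm(G-1)>z\}\ge a_\eta\exp\{-(1+\eta)\alpha z^2/2\},\qquad0\le z\le z_\eta,$$

*for either choice of sign.*

*Proof.* The density of $G$ at $1+y$ is

$$\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)(1+y)}\exp\{-\alpha(y-\log(1+y))\}.$$

For $\alpha\ge1$ and $|y|$ small in terms of $\eta$, Stirling's formula and Taylor's theorem bound it below by $c\sqrt\alpha\exp\{-(1+\eta/2)\alpha y^2/2\}$, with $c>0$ absolute. Integrate over $z<\pm y<z+\alpha^{-1/2}$, and use $(1+\eta/2)(\sqrt\alpha z+1)^2\le(1+\eta)\alpha z^2+C_\eta$. ∎
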